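# Near-Optimal Regular Splittings of M-Matrices from One Entry of $A^{-1}NA^{-1}$

Claude

*Autonomous unpublished manuscript*

**Summary.** Let $A$ be an irreducible nonsingular M-matrix whose Jacobi matrix has spectral radius $1-1/T$. We study families of regular splittings $A=M-N$ that are local and closed under splicing. Examples are the Gauss–Seidel splittings in all orderings, the block splittings with bounded block size, and the incomplete factorizations with a fixed pattern in all orderings. We prove that a member which minimizes any one entry of $A^{-1}NA^{-1}$ also minimizes $1/(1-\rho(M^{-1}N))$, up to an additive error $10\sqrt T$. The order $\sqrt T$ cannot be improved. Such a member is therefore asymptotically the fastest whenever the best speed-up over the Jacobi method is $o(\sqrt T)$. We also answer the question of Csordas and Varga on gaps in their set of exponents.

*Subject Classification.* AMS: 65F10, 65F08, 15B48.

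## § 1. Introduction

To solve a linear system by a regular splitting, one must first choose an ordering of the unknowns, a partition into blocks, or a pattern for an incomplete factorization. The comparison theorems of Varga [15], Woźnicki [16], and Csordas and Varga [4] guide this choice when one candidate dominates another entry by entry. Two orderings or two partitions, however, are seldom related in that way. Our main object is to show that, for M-matrices and for the families just named, the choice can be made up to an explicit error by minimizing one number which is linear in $N$ (Theorem 3). A second object is to settle the question left open in [4] (Proposition 1).

The rest of this section recalls the earlier theory. The new results are stated and discussed in § 2, and proved in § 3.

Inequalities between matrices or vectors are entrywise, $\rho$ denotes the spectral radius, and $\mathbf 1$ is the vector of ones. A splitting $A=M-N$ is *regular* if $M^{-1}\ge0$ and $N\ge0$. For $N\ge0$ we put
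$$\tau(N):=\rho(A^{-1}N).$$

**Theorem A** ([15]). *If $A=M-N$ is a regular splitting and $A^{-1}\ge0$, then $\rho(M^{-1}N)<1$ and*
$$\frac1{1-\rho(M^{-1}N)}=1+\tau(N).\tag{1.1}$$

For a slowly convergent method, (1.1) is asymptotically the number of iterations needed to reduce the error by a factor $e$. In the next two theorems, $A=M_1-N_1=M_2-N_2$ are regular splittings and $A^{-1}\ge0$.

**Theorem B** ([15, 16, 4]). *Each of the following statements implies the next:*
$$N_1\le N_2;\qquad M_1^{-1}\ge M_2^{-1};\qquad A^{-1}N_1A^{-1}\le A^{-1}N_2A^{-1};\qquad \tau(N_1)\le\tau(N_2).$$

**Theorem C** ([4]). *The set*
$$\mathcal J:=\{j\ge1:\ (A^{-1}N_1)^jA^{-1}\le(A^{-1}N_2)^jA^{-1}\}\tag{1.2}$$
*is closed under addition. If it is not empty, then $\tau(N_1)\le\tau(N_2)$. If $A^{-1}>0$ and $\tau(N_1)<\tau(N_2)$, then it contains all large integers.*

Csordas and Varga asked whether, in the last case, $\mathcal J$ can have gaps. They also noted that their condition may be hard to use in practice.

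Best splittings are known for special structures. Varga [14] showed that consistent orderings are best for the Gauss–Seidel method on Stieltjes matrices with property A, and Gemignani and Poloni [9] treat M-matrices in Hessenberg form. For elliptic difference equations with regular blocks, Parter and Steuerwalt [12] obtain the asymptotic rate from a limit of $N$ as the mesh is refined.

For general matrices there are heuristics, such as the orderings of Greenberg and Vanderbei [10]. Duff and Meurant [7] observed experimentally that the size of the remainder $N$ largely predicts the effect of the ordering on incomplete Cholesky preconditioning. The minimum discarded fill ordering [5] reduces this remainder greedily. Vaidya's preconditioners (see [2]), which are not regular splittings, retain a spanning tree of maximum weight.

A linear criterion is to be expected, by first-order perturbation, when $A$ has one isolated slow mode. The point of Theorem 3 is that it needs no such isolation, no symmetry, and no regularity of the coefficients, and that its constant does not depend on the order of $A$. We know of no earlier result of this kind.

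## § 2. Statements of New Results

We first show that Theorem C says everything that can be said about $\mathcal J$.

**Proposition 1.** *Let $\Gamma$ be a set of positive integers which is closed under addition and has finite complement. Then there are a Stieltjes matrix $A$ with $A^{-1}>0$ and two regular splittings of $A$ for which $\tau(N_1)<\tau(N_2)$ and $\mathcal J=\Gamma$.*

For instance, $\mathcal J=\{2,4,5,6,\dots\}$ occurs. Rather than raise the exponent in (1.2), we shall keep $j=1$ and retain only one of the $n^2$ inequalities.

From now on, $A$ is an irreducible nonsingular M-matrix of order $n\ge2$, so that $A^{-1}>0$ (cf. [1]). We write
$$A=D-Q,\qquad T:=\frac1{1-\rho(D^{-1}Q)},$$
where $D=\operatorname{diag}(d_i)$ is the diagonal part of $A$ and $Q=[q_{ij}]\ge0$. Thus $T=1+\tau(Q)$ is the value of (1.1) for the Jacobi method.

A pair $(x,y)$ of positive vectors is *admissible* if $Ax\ge0$ and $A^\top y\ge0$. For such a pair,
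$$y^\top Nx=(A^\top y)^\top\,(A^{-1}NA^{-1})\,(Ax)\tag{2.1}$$
is a nonnegative combination of the entries of $A^{-1}NA^{-1}$. There are two main examples.

- If $x$ is the $l$-th column of $A^{-1}$ and $y^\top$ is its $k$-th row, then (2.1) is the $(k,l)$ entry of $A^{-1}NA^{-1}$.
- If $A$ is weakly diagonally dominant by rows and by columns, we may take $x=y=\mathbf 1$. Then (2.1) is the sum of the entries of $N$.

Let $V:=\{1,\dots,n\}$. Given an admissible pair, a matrix $C$, and sets $S,S'\subset V$, put
$$C(S,S'):=\sum_{i\in S,\,j\in S'}y_ic_{ij}x_j,\qquad \partial S:=Q(S,S^c)+Q(S^c,S).$$
A matrix $N\ge0$ is *local* if
$$N(S,S^c)\le Q(S,S^c)\quad\text{for every admissible pair and every }S\subset V.\tag{2.2}$$
Nonnegative diagonal matrices are local, as are matrices with $0\le N\le Q$ and convex combinations of local matrices.

The *splice* of $N'$ and $N''$ along $S$ is the matrix $\tilde N$ which agrees with $N'$ on $S\times S$, with $N''$ on $S^c\times S^c$, and with $Q$ elsewhere. It corresponds to using one method on $S$ and another on $S^c$, with the couplings between the two parts discarded.

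Let $\mathcal F$ be a finite nonempty set of local matrices $N$, each of which gives a regular splitting $A=(A+N)-N$. We call $\mathcal F$ a *splicing family* if, for every splice $\tilde N$ of two members, some $N\in\mathcal F$ satisfies
$$A^{-1}NA^{-1}\le A^{-1}\tilde NA^{-1}.\tag{2.3}$$

Two constructions supply such families. For a set $E$ of off-diagonal positions, let $E[S]:=E\cap(S\times S)$, and let $N_E$ be $Q$ with the entries in $E$ replaced by zero.

Next, given an ordering $\prec$ of $V$ and a set $P$ of off-diagonal positions, the incomplete factorization of Meijerink and van der Vorst [11] is defined by
$$c_{ij}=q_{ij}+\sum_{k\prec i,\;k\prec j}\frac{\tilde c_{ik}\tilde c_{kj}}{\delta_k},\qquad \delta_i=d_i-c_{ii},\tag{2.4}$$
where $\tilde c_{ij}=c_{ij}$ for $(i,j)\in P$ and $\tilde c_{ij}=0$ otherwise. Let $L$ and $U$ be the strictly lower and upper parts of $[\tilde c_{ij}]$ with respect to $\prec$, and let $\Delta=\operatorname{diag}(\delta_i)$. By [11], all $\delta_i$ are positive, and $M=(\Delta-L)\Delta^{-1}(\Delta-U)$ gives a regular splitting. Its remainder $N_{\prec,P}$ equals $c_{ij}$ at the off-diagonal positions outside $P$, and is zero elsewhere.

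**Proposition 2.** i) *Let $\mathcal E$ be a nonempty collection of sets of off-diagonal positions. Suppose that, for all $E',E''\in\mathcal E$ and $S\subset V$, the set $E'[S]\cup E''[S^c]$ is contained in a member of $\mathcal E$. Then $\{N_E:E\in\mathcal E\}$ is a splicing family.*

ii) *Let $\mathcal P$ be a nonempty collection of pairs $(\prec,P)$. Suppose that, for any two members $(\prec',P')$, $(\prec'',P'')$ and any $S\subset V$, there is a member $(\prec,P)$ such that $P\supset P'[S]\cup P''[S^c]$, and $\prec$ lists $S$ in the order $\prec'$ followed by $S^c$ in the order $\prec''$. Then $\{N_{\prec,P}:(\prec,P)\in\mathcal P\}$ is a splicing family.*

The hypotheses are immediate in each of the following cases:

- the Gauss–Seidel method, over all orderings;
- the block Jacobi or block Gauss–Seidel method, over all partitions into blocks of size at most $k$;
- all splittings in which $M$ retains the edges of a forest;
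- all splittings in which $M$ retains a subgraph of maximum degree at most two, that is, line relaxation along arbitrary open or closed lines;
- incomplete factorization with a fixed pattern, such as ILU(0), over all orderings;
- incomplete factorization over all orderings and all patterns with at most $k$ positions in each row of $L$ and of $U$.

Our main result is

**Theorem 3.** *Let $\mathcal F$ be a splicing family for the irreducible nonsingular M-matrix $A$, and let $(x,y)$ be any admissible pair. Let $N_1$ minimize $y^\top Nx$ over $\mathcal F$. Then, for every $N_2\in\mathcal F$, with $M_i=A+N_i$,*
$$\frac1{1-\rho(M_1^{-1}N_1)}\le\frac1{1-\rho(M_2^{-1}N_2)}+10\sqrt T.\tag{2.5}$$
*More generally, $\tau(N_1)\le\tau(N_2)+10\sqrt T$ for every $N_2$ in the convex hull of $\mathcal F$.*

Suppose that the best member of $\mathcal F$ is $K$ times as fast as the Jacobi method, as measured by (1.1). Then $N_1$ is optimal to within the factor $1+10K/\sqrt T$. For the model elliptic problem with mesh size $h$, the quantity $T$ is of order $h^{-2}$, so this factor is $1+O(Kh)$.

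For a matrix which is diagonally dominant by rows and columns, Theorem 3 says that *the ordering or pattern with the least total discarded fill is optimal up to $10\sqrt T$.* This is a rigorous counterpart of the observation in [7]. It concerns the true minimizer, and not the greedy rule of [5].

In several cases the minimization is a classical problem of polynomial complexity (see [13]), with the weight $y_iq_{ij}x_j$ on the arc $(i,j)$. For forests it asks for a spanning tree of maximum weight, and for lines a simple 2-matching of maximum weight. For the Gauss–Seidel method it asks for a feedback arc set of minimum weight. This last problem is solvable in polynomial time when the graph of $A$ is planar, which covers all irreducible five-point M-matrices, symmetric or not.

The assertion about the convex hull shows that the familiar gain from blocks survives arbitrary jumps, anisotropy and convection, provided that the blocks are well chosen.

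**Corollary 4.** *Suppose that the unknowns are points of $\mathbb Z^\nu$, and that $q_{ij}\ne0$ only for nearest neighbors. Among the block Jacobi splittings with blocks of at most $k^\nu$ points, let $N_1$ minimize $y^\top Nx$ for some admissible pair. Then $\tau(N_1)\le (T-1)/k+10\sqrt T$.*

Theorem 3 rests on a comparison theorem for two given splittings. Its hypothesis is weaker than $N_1\le N_2$, and can be tested by one minimum cut computation.

**Theorem 5.** *Let $N_1$ and $N_2$ be local. Suppose that, for one admissible pair,*
$$N_1(S,V)\le N_2(S,V)+\partial S\qquad\text{for all }S\subset V.\tag{2.6}$$
*Then $\tau(N_1)\le\tau(N_2)+10\sqrt T$.*

We shall see that the minimizer in Theorem 3 satisfies (2.6) against every member of $\mathcal F$. It therefore also has the next two properties, which go beyond the spectral radius. Recall that $A^{-1}M=\sum_{m\ge0}(M^{-1}N)^m$. Thus $(A^{-1}Mx)_k$ is the largest possible sum, over all iterations, of the absolute errors at the point $k$, when the initial error is at most $x$ in modulus.

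**Theorem 6.** *Let $A=M_1-N_1=M_2-N_2$ be regular splittings, where $N_1$ and $N_2$ are local and satisfy* (2.6) *for the admissible pair $(x,y)$.*

i) *For every $k\in V$,*
$$\frac{(A^{-1}M_1x)_k}{x_k}\le\frac{(A^{-1}M_2x)_k}{x_k}+\sqrt{2T_k\Lambda_k},$$
*where $T_k:=(A^{-1}Dx)_k/x_k$ is the corresponding quantity for the Jacobi method, and*
$$\Lambda_k:=1+\log\frac{(A^{-1})_{kk}\;y^\top Ax}{x_ky_k}.$$

ii) *Suppose that $A$, $N_1$, $N_2$ are symmetric and $x=y$. Then $M_2+6\sqrt T\,A-M_1$ is positive semidefinite. Hence each eigenvalue of $A^{-1}M_1$ exceeds the corresponding eigenvalue of $A^{-1}M_2$ by at most $6\sqrt T$. If $N_2$ also has zero diagonal, then the ratios $\kappa_i$ of the extreme eigenvalues of $M_i^{-1}A$ satisfy $\kappa_1\le2\kappa_2+12\sqrt T$.*

Part ii) applies to incomplete Cholesky preconditioning, since the families in Proposition 2 ii) may be restricted to symmetric patterns.

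Exact minimization of $y^\top Nx$ can be NP-hard. For the families in Proposition 2 i), an approximation algorithm can be used instead.

**Theorem 7.** *Let $\mathcal E$ be as in Proposition* 2 i), *and closed under taking subsets. Suppose that a routine, given nonnegative weights on the off-diagonal positions, returns $E\in\mathcal E$ for which the total weight outside $E$ is at most $\alpha\ge1$ times the least possible. Then at most $nT^{3/2}+1$ calls suffice to find $E\in\mathcal E$ with*
$$\tau(N_E)\le\alpha\Big(\min_{E'\in\mathcal E}\tau(N_{E'})+11\sqrt T\Big).$$
*The other work, in exact arithmetic, is one Perron eigenproblem and $O(n^3)$ operations at the start and for each call.*

For Gauss–Seidel orderings, $\mathcal E$ consists of the acyclic sets of arcs, and the algorithm of [8] gives $\alpha=O(\log n\log\log n)$.

We now show that the order $\sqrt T$ in (2.5) is best possible. Let $n=2p+1$, $b=1+1/p$ and $d=1+b$. Put $c_i=1$ for odd $i$ and $c_i=b$ for even $i$. Let $A$ be the symmetric tridiagonal matrix with diagonal entries $d$ and with $q_{i,i+1}=c_i$. Let $\mathcal F$ consist of the block Jacobi splittings with blocks of size at most two, and minimize the $(1,1)$ entry of $A^{-1}NA^{-1}$.

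Here $x=y$, and $x_i$ is proportional to $\sum_{k=i}^n1/c_k$. Hence $x_i/x_{i+2}>b$, and the edge weights $c_ix_ix_{i+1}$ decrease strictly with $i$. The $r$-th edge of any matching has index at least $2r-1$. So the minimizer retains the odd edges, and $N_1$ consists of the even ones. Let $N_2$ consist of the odd edges.

Put $\gamma:=2-2\cos(\pi/(p+1))$. A symmetric tridiagonal matrix of order $2p+1$, with zero diagonal and alternating positive entries $\beta,\beta'$, has squared spectral radius $(\beta+\beta')^2-\gamma\beta\beta'$. Indeed, its square is tridiagonal and Toeplitz on the even indices. The numbers $s_i=1/\tau(N_i)$ satisfy $\rho(Q+s_iN_i)=d$, that is,
$$s_1(2d+bs_1)=\gamma(1+s_1),\qquad s_2(2d+s_2)=\gamma b(1+s_2).$$
Therefore $\tau(N_1)=2d/\gamma+O(1)$ and $\tau(N_2)=2d/(\gamma b)+O(1)$, while $T\sim8/\gamma$. It follows that
$$\frac{\tau(N_1)-\tau(N_2)}{\sqrt T}\to\frac{\sqrt2}{\pi}\qquad(p\to\infty).$$
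Thus the constant $10$ in (2.5) cannot be replaced by any number below $\sqrt2/\pi$.

Nor can condition (2.3) be omitted. Let $A$ consist of two copies of $\begin{bmatrix}1&-\mu\\-\mu&1\end{bmatrix}$, $0<\mu<1$, joined by a weak coupling. Let $N_1$ equal $Q$ on the first copy and zero elsewhere, and let $N_2=Q/2$. As the coupling tends to zero, the $(4,4)$ entry of $A^{-1}N_1A^{-1}$ tends to zero, and so becomes smaller than that of $A^{-1}N_2A^{-1}$. Yet $\tau(N_1)-\tau(N_2)\to\mu/(2-2\mu)$, which is of order $T$.

Finally, we note the limits of these results. Theorem 3 gives no useful ratio when the best value of (1.1) is much smaller than $\sqrt T$. It makes no assertion about overrelaxation, modified factorizations, or level-of-fill patterns that change with the ordering.

## § 3. Proofs

*Proof of Proposition* 1. Choose $F\ge1$ so that $\Gamma$ contains all integers greater than $F$. Start with the vertices $0,1,\dots,F$. For each $\sigma\in\Gamma$ and each $a\ge0$ with $a+\sigma\le F$, join $a$ to $a+\sigma$ by a directed path of length $\sigma$ whose inner vertices are new. Let $B$ be the adjacency matrix of the resulting digraph, and let $n$ be its order. Let $Y$ be the adjacency matrix of the path $0\to1\to\dots\to F$ on the same vertex set.

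If $j\in\Gamma$, then $B^j\ge Y^j$. If $j\notin\Gamma$, then $(Y^j)_{0j}=1$ and $(B^j)_{0j}=0$, since every nontrivial walk between two original vertices has its length in $\Gamma$. Put $Z:=B+\varepsilon\mathbf 1\mathbf 1^\top$. For small $\varepsilon>0$ we have $Z^j>Y^j$ for all $j\in\Gamma$, and $(Z^j)_{0j}<(Y^j)_{0j}$ for the finitely many $j\notin\Gamma$. Also $\rho(Z)>0=\rho(Y)$.

Now take the Stieltjes matrix
$$A:=I-\frac{\eta}{1+n\eta}\mathbf 1\mathbf 1^\top,\qquad A^{-1}=I+\eta\mathbf 1\mathbf 1^\top.$$
For small $\eta>0$, continuity gives $\tau(Z)>\tau(Y)$. It also preserves the strict inequalities above, now between $(A^{-1}Z)^jA^{-1}$ and $(A^{-1}Y)^jA^{-1}$, for all $j\le2F+1$. Put $N_1=\theta Y$ and $N_2=\theta Z$, with $\theta>0$ so small that $(A+N_i)^{-1}>0$. Then $\mathcal J$ and $\Gamma$ agree up to $2F+1$. The elements of $\Gamma$ up to $2F+1$ generate $\Gamma$, so $\mathcal J=\Gamma$ by Theorem C. □

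In the remaining proofs we use a scaling. Given an admissible pair, replace each of the matrices $C=A,D,Q,M,N$ by $\operatorname{diag}(y)\,C\operatorname{diag}(x)$. This preserves $T$, $\tau$, locality and (2.3), and it commutes with the constructions of § 2. We may thus *normalize* any one admissible pair to $x=y=\mathbf 1$. Then $A\mathbf 1\ge0$ and $A^\top\mathbf 1\ge0$.

*Proof of Proposition* 2. i) Since $0\le N_E\le Q$, the matrix $N_E$ is local and $A+N_E$ is a nonsingular M-matrix. The splice of $N_{E'}$ and $N_{E''}$ is $N_{E_0}$, where $E_0=E'[S]\cup E''[S^c]$. If $E\supset E_0$, then $N_E\le N_{E_0}$, which gives (2.3).

ii) We first prove locality. Normalize the given admissible pair, and carry out (2.4) as an elimination. At the step with pivot $k$, the off-diagonal entries of row and column $k$ outside $P$ are removed, and their moduli are placed in $N$. The Schur complement is then formed. Both operations keep the off-diagonal entries nonpositive, and the row and column sums nonnegative. In particular,
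$$\sum_{i\succ k}\tilde c_{ik}\le\delta_k,\qquad \sum_{j\succ k}\tilde c_{kj}\le\delta_k.$$

Let $\phi$ be the sum of the moduli of the entries in $S\times S^c$, taken over the current matrix and over the part of $N$ found so far. Initially $\phi=Q(S,S^c)$, and finally $\phi=N(S,S^c)$. Moving an entry to $N$ does not change $\phi$. Eliminating $k\in S$ changes $\phi$ by
$$\Big(\sum_{i\in S,\,i\succ k}\frac{\tilde c_{ik}}{\delta_k}-1\Big)\sum_{j\in S^c,\,j\succ k}\tilde c_{kj}\le0.$$
The case $k\in S^c$ is the same, with rows and columns exchanged. This proves (2.2).

Next put $P_0:=P'[S]\cup P''[S^c]$, and consider (2.4) for $(\prec,P_0)$. The matrix $[\tilde c_{ij}]$ is block diagonal, so $c_{ij}=q_{ij}$ outside the two diagonal blocks. On $S\times S$, the recursion is that of $(\prec',P')$ with the nonnegative terms $k\notin S$ omitted. By induction, its numbers $c_{ij}$ and $1/\delta_i$ are no larger than those of $(\prec',P')$. The same holds on $S^c\times S^c$. Hence $N_{\prec,P_0}$ is at most the splice $\tilde N$.

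The same induction shows that enlarging $P_0$ to $P$ decreases no entry of $L$, $U$ or $\Delta^{-1}$. It therefore decreases no entry of
$$M^{-1}=(I-\Delta^{-1}U)^{-1}\Delta^{-1}(I-L\Delta^{-1})^{-1}.$$
By Theorem B,
$$A^{-1}N_{\prec,P}A^{-1}\le A^{-1}N_{\prec,P_0}A^{-1}\le A^{-1}\tilde NA^{-1}.\qquad\square$$

We now collect three elementary tools. The first is integration over level sets, as in the proof of Cheeger's inequality. Let $N$ be local, let $(z,v)$ be admissible, and let $r$ be any real vector. Applying (2.2) to $\{i:r_i>t\}$ and to its complement, and integrating in $t$, gives
$$\sum_{i,j}v_in_{ij}z_j|r_i-r_j|\le\sum_{i,j}v_iq_{ij}z_j|r_i-r_j|.\tag{3.1}$$
In the same way, if (2.6) holds with $x=y=\mathbf 1$, then
$$g^\top(N_1-N_2)\mathbf 1\le\sum_{i,j}q_{ij}|g_i-g_j|\qquad\text{for all }g\ge0.\tag{3.2}$$

The second tool is Pinsker's inequality. Let $h(\xi):=\xi\log\xi-\xi+1\ge0$ for $\xi>0$. The function $(2\xi+4)h(\xi)-3(\xi-1)^2$ is convex and has a double zero at $1$, so it is nonnegative. By the Cauchy–Schwarz inequality, if $e_{ij}\ge0$, $\sum e_{ij}\le m$ and $\sum e_{ij}\xi_{ij}\le m$, then
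$$\Big(\sum e_{ij}|\xi_{ij}-1|\Big)^2\le2m\sum e_{ij}h(\xi_{ij}).\tag{3.3}$$

Third, let $N\ge0$ be nonzero. Each column of $A^{-1}N$ is zero or positive, so $\tau(N)$ is a positive and algebraically simple eigenvalue (cf. [4, Lemma 6]). Since $A^{-1}>0$, there are positive vectors $u,v$ with
$$Nu=\tau(N)Au,\qquad v^\top N=\tau(N)v^\top A,\qquad v^\top Au=1.$$
We call $(u,v)$ a *Perron pair* of $N$. It is admissible. If $N$ depends linearly on a parameter $t$, then
$$\frac{d}{dt}\tau(N)=v^\top\frac{dN}{dt}\,u.\tag{3.4}$$

The key step is the following estimate for the variation of a Perron pair. The sum involving $h$ in its proof is the relative entropy familiar from the work of Donsker and Varadhan [6].

**Lemma 8.** *Let $N\ne0$ be local, with Perron pair $(u,v)$, and put $m:=v^\top Du$. For $z>0$ with $Az\ge0$, put $r_i:=u_i/z_i$ and*
$$X(z):=\sum_{i,j}v_iq_{ij}z_j|r_i-r_j|.$$

i) *If $N$ is diagonal, then $m\le T$ and $X(z)\le\sqrt{2T}$.*

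ii) *If $\tau(N)\ge2\sqrt T$, then $X(z)\le2.2\sqrt T$.*

*Proof.* Let $s:=1/\tau(N)$ and $K:=Q+sN$, so that $Ku=Du$ and $v^\top K=v^\top D$. The $i$-th row sum and the $i$-th column sum of the matrix $[v_ik_{ij}u_j]$ both equal $v_id_iu_i$. With $\xi_{ij}:=r_j/r_i$, it follows that
$$\sum v_ik_{ij}u_j\log\xi_{ij}=0.$$
Since $v_ik_{ij}z_jr_i\,\xi_{ij}=v_ik_{ij}u_j$ and $K=D-A+sN$, we obtain
$$\sum_{i,j}v_ik_{ij}z_jr_i\,h(\xi_{ij})=-m+\sum_iv_ir_i(Kz)_i=s\sum_iv_ir_i(Nz)_i-\sum_iv_ir_i(Az)_i.\tag{3.5}$$

Put $\sigma:=0$ in case i) and $\sigma:=s$ in case ii). We have $s\,v^\top Nu=1$. Hence, by (3.1),
$$s\sum_iv_ir_i(Nz)_i=1+s\sum_{i,j}v_in_{ij}z_j(r_i-r_j)\le1+\sigma X(z).$$

Now take $e_{ij}:=v_iq_{ij}z_jr_i$. Then $\sum e_{ij}\le m$ because $Qz\le Dz$, and $\sum e_{ij}\xi_{ij}=v^\top Qu\le m$. Also $\sum e_{ij}|\xi_{ij}-1|=X(z)$. As $K\ge Q$, inequality (3.3) shows that the left side of (3.5) is at least $X(z)^2/(2m)$. Therefore
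$$\frac{X(z)^2}{2m}+\sum_iv_ir_i(Az)_i\le1+\sigma X(z).\tag{3.6}$$

We use (3.6) twice. First let $z$ be the positive Perron vector of $D^{-1}Q$. Then $Az=Dz/T$, and the sum in (3.6) equals $m/T$. Maximizing $\sigma X-X^2/(2m)$ over $X$ gives
$$m/T\le1+\sigma^2m/2.$$
Thus $m\le T$ in case i). In case ii) we have $\sigma^2\le1/(4T)$, and so $m\le8T/7$.

Second, for any $z$ as in the lemma, the sum in (3.6) is nonnegative. Hence
$$X(z)\le m\sigma+\sqrt{m^2\sigma^2+2m}.$$
The right side is at most $\sqrt{2T}$ in case i), and at most $\frac17(4+\sqrt{128})\sqrt T<2.2\sqrt T$ in case ii). □

Write $\tau^+:=\max\{\tau,2\sqrt T\}$ and $W_N:=\operatorname{diag}(N\mathbf 1)$.

**Lemma 9.** *Suppose that $(\mathbf 1,\mathbf 1)$ is admissible.*

i) *If $N$ is local, then $|\tau^+(N)-\tau^+(W_N)|\le2.2\sqrt T$.*

ii) *If $(u,v)$ is a Perron pair of a nonzero diagonal matrix $W\ge0$, and $g_i:=u_iv_i$, then*
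$$\sum_{i,j}q_{ij}|g_i-g_j|\le2\sqrt{2T}.$$

*Proof.* i) The matrices $N_t:=(1-t)N+tW_N$, $0\le t\le1$, are local, and $\tau(N_t)$ is continuous in $t$. Suppose that $\tau(N_t)>2\sqrt T$, and let $(u,v)$ be a Perron pair of $N_t$. By (3.4), by (3.1) for the pair $(\mathbf 1,v)$, and by Lemma 8 ii),
$$\Big|\frac d{dt}\tau(N_t)\Big|=\Big|\sum_{i,j}v_in_{ij}(u_i-u_j)\Big|\le X(\mathbf 1)\le2.2\sqrt T.$$
Integration over the intervals on which $\tau(N_t)>2\sqrt T$ proves the assertion.

ii) We have $|g_i-g_j|\le v_i|u_i-u_j|+u_j|v_i-v_j|$. Apply Lemma 8 i) with $z=\mathbf 1$, once to $A$ and once to $A^\top$. The matrix $A^\top$ has the same $T$, and for it $(v,u)$ is a Perron pair of $W$. □

*Proof of Theorem* 5. Normalize the pair in (2.6), and put $W_t:=(1-t)W_{N_2}+tW_{N_1}$. Whenever $W_t\ne0$, let $(u,v)$ be a Perron pair of $W_t$ and put $g_i=u_iv_i$. By (3.4), (3.2) and Lemma 9 ii),
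$$\frac d{dt}\tau(W_t)=g^\top(N_1-N_2)\mathbf 1\le2\sqrt{2T}.$$
Hence $\tau^+(W_{N_1})\le\tau^+(W_{N_2})+2\sqrt{2T}$. Two applications of Lemma 9 i) now give
$$\tau(N_1)\le\tau^+(N_2)+(4.4+2\sqrt2)\sqrt T\le\tau(N_2)+(6.4+2\sqrt2)\sqrt T,$$
and $6.4+2\sqrt2<10$. □

*Proof of Theorem* 3. Let $N_2\in\mathcal F$ and $S\subset V$. Let $\tilde N$ be the splice which agrees with $N_2$ on $S\times S$ and with $N_1$ on $S^c\times S^c$. By (2.3), (2.1) and the minimality of $N_1$,
$$N_1(V,V)\le\tilde N(V,V)=N_2(S,S)+N_1(S^c,S^c)+\partial S.$$
Consequently,
$$N_1(S,V)\le N_1(V,V)-N_1(S^c,S^c)\le N_2(S,V)+\partial S,$$
which is (2.6). Both (2.6) and locality persist when $N_2$ is replaced by a convex combination of members of $\mathcal F$. Theorem 5 and (1.1) complete the proof. □

*Proof of Corollary* 4. Consider the $k^\nu$ translates of the tiling of $\mathbb Z^\nu$ by cubes of side $k$. Each edge is cut by a fraction $1/k$ of them. So $Q/k$ lies in the convex hull of the family, and $\tau(Q/k)=(T-1)/k$. □

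*Proof of Theorem* 6. Normalize $(x,y)$. In part ii) this is a congruence.

i) Let $v^\top$ be the $k$-th row of $A^{-1}$, so that $v^\top D\mathbf 1=T_k$. By (3.2), the difference to be estimated is
$$v^\top(N_1-N_2)\mathbf 1\le\sum q_{ij}|v_i-v_j|.$$
Apply (3.3) with $e_{ij}=q_{ij}v_j$, $\xi_{ij}=v_i/v_j$ and $m=T_k$. The last sum is then at most $\sqrt{2T_kH}$, where
$$H=\sum_{i,j}q_{ij}v_i\log\frac{v_i}{v_j}+v^\top(Q^\top\mathbf 1-Q\mathbf 1).$$

The numbers $p_i:=v_i(A\mathbf 1)_i$ are nonnegative and have sum $1$. Since $Q^\top\mathbf 1-Q\mathbf 1=A\mathbf 1-A^\top\mathbf 1\le A\mathbf 1$, the second term of $H$ is at most $1$. By Jensen's inequality, the first term is
$$\sum_i\big((A^\top v)_i-p_i\big)\log v_i=\log v_k+\sum_ip_i\log\frac1{v_i}\le\log\big(v_k\,\mathbf 1^\top A\mathbf 1\big).$$
Thus $H\le\Lambda_k$.

ii) For a real vector $f$, put $R:=\sum q_{ij}|f_i-f_j|(|f_i|+|f_j|)$. We have
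$$\sum q_{ij}(f_i-f_j)^2\le2f^\top Af,\qquad \sum q_{ij}(|f_i|+|f_j|)^2\le4f^\top Df\le4Tf^\top Af.$$
Hence $R\le2\sqrt{2T}\,f^\top Af$.

For symmetric $N\ge0$,
$$f^\top(W_N-N)f=\tfrac12\sum n_{ij}(f_i-f_j)^2\ge0.$$
With $r_i:=f_i|f_i|$, we have
$$\tfrac12(f_i-f_j)^2\le|r_i-r_j|\le|f_i-f_j|(|f_i|+|f_j|).$$
So (3.1) gives $f^\top(W_{N_2}-N_2)f\le R$. Also, (3.2) with $g_i=f_i^2$ gives $f^\top(W_{N_1}-W_{N_2})f\le R$. Therefore
$$f^\top(M_1-M_2)f=f^\top(N_1-N_2)f\le2R\le6\sqrt T\,f^\top Af.$$
The assertion on the eigenvalues follows from the minimax principle.

Every eigenvalue $\lambda$ of $A^{-1}M_i$ is real and satisfies $|1-1/\lambda|<1$ by Theorem A, so $\lambda>1/2$. If $N_2$ has zero diagonal, a coordinate vector shows that $\lambda_{\min}(A^{-1}M_2)\le1$. Hence
$$\kappa_1\le2\lambda_{\max}(A^{-1}M_1)\le2\lambda_{\max}(A^{-1}M_2)+12\sqrt T\le2\kappa_2+12\sqrt T.\qquad\square$$

*Proof of Theorem* 7. Let $x$ be the positive Perron vector of $D^{-1}Q$, and let $A^\top y=(1/x_1,\dots,1/x_n)^\top$. After this pair is normalized, $A\mathbf 1=D\mathbf 1/T$ and $A^\top\mathbf 1=\mathbf 1$. Thus $d_i\ge1$ and $\sum d_i=nT$.

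Start with $N=Q$, and repeat the following step, which resembles the expansion moves of [3]. If $N=0$, stop; there is then nothing to prove. Otherwise compute a Perron pair $(u,v)$ of $W_N$, and put $g_i=u_iv_i$. Call the routine with the weights $g_iq_{ij}$, and let $N'$ correspond to its answer. Look for a level set $S=\{i:g_i>t\}$ with
$$N(S,V)>N'(S,V)+\partial S+T^{-1/2}\sum_{i\in S}d_i.\tag{3.7}$$
If there is none, stop. If there is one, replace $N$ by the splice which agrees with $N'$ on $S\times S$ and with $N$ on $S^c\times S^c$. This splice belongs to the family.

As in the proof of Theorem 3, each replacement lowers $N(V,V)$ by more than $T^{-1/2}$. Initially $N(V,V)<nT$, so there are fewer than $nT^{3/2}$ replacements.

Suppose that the process stops because (3.7) fails for every level set. Let $N_*$ minimize $\tau$ over the family. Integrating over $t\ge0$, and using Lemmas 8 i) and 9 ii), we get
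$$\tau(W_N)=g^\top N\mathbf 1\le g^\top N'\mathbf 1+(2\sqrt2+1)\sqrt T\le\alpha\,g^\top N_*\mathbf 1+(2\sqrt2+1)\sqrt T.\tag{3.8}$$

We claim that $g^\top N_*\mathbf 1\le\tau_*:=\tau(W_{N_*})$. This is clear if $N_*=0$. Otherwise let $w>0$ satisfy $W_{N_*}w=\tau_*Aw$, and put $\zeta_i:=w_i/u_i$. Because $W_N$ is diagonal, the $i$-th row sum of $[v_iq_{ij}u_j]$ equals its $i$-th column sum. Using $\zeta_j/\zeta_i\ge1+\log(\zeta_j/\zeta_i)$, we find
$$g^\top N_*\mathbf 1=\tau_*\sum_ig_i\frac{(Aw)_i}{w_i}=\tau_*\Big(v^\top Du-\sum_{i,j}v_iq_{ij}u_j\frac{\zeta_j}{\zeta_i}\Big)\le\tau_*\,v^\top Au=\tau_*,$$
as claimed.

Finally, (3.8) and two applications of Lemma 9 i) give
$$\tau(N)\le\alpha\big(\tau(N_*)+4.2\sqrt T\big)+(3.2+2\sqrt2)\sqrt T\le\alpha\big(\tau(N_*)+11\sqrt T\big).\qquad\square$$
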